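# What a Reset Throws Away: Minimax Regret of Piecewise-Stationary Linear Bandits with Few Optimal Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit policy that detects a change point usually resets its model. This looks wasteful when the same few arms keep returning to the top. We determine how much can be saved when rewards are linear in the features of the arms. Consider $K$ arms with generic features in dimension $d$, $T$ time steps, $M$ stationary segments, and only $n\ge2$ arms that are ever optimal. Up to a subpolynomial factor, the minimax regret is
$$\min\{T,\ \sqrt{dMT},\ \sqrt{n(M+K)T}\}.$$
A policy can therefore profit from features or from recurrence, but the two savings do not combine. For $K\ge dM$ and polynomially related parameters, we also identify the subpolynomial factor. With just two optimal arms, the minimax regret is
$$\sqrt{dMT}\,\exp\!\big(-(\log M)^{1/2+o(1)}\big).$$

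## REFERENCES CITED

1. Cao, Wen, Kveton, "Change Point Detection in a Multi-Armed Bandit Recommendation System," US Patent 10,878,451, 2020. See also Cao, Wen, Kveton, Xie, arXiv:1802.03692.
2. Auer, Gajane, Ortner, "Adaptively Tracking the Best Bandit Arm with an Unknown Number of Distribution Changes," COLT 2019.
3. Azizi et al., "Non-stationary Bandits and Meta-Learning with a Small Set of Optimal Arms," arXiv:2202.13001.
4. Boucheron, Bousquet, Lugosi, "Theory of Classification: A Survey of Some Recent Advances," ESAIM: PS, 2005.
5. Bousquet, Warmuth, "Tracking a Small Set of Experts by Mixing Past Posteriors," JMLR, 2002.
6. Bubeck, Cesa-Bianchi, Kakade, "Towards Minimax Policies for Online Linear Optimization with Bandit Feedback," COLT 2012.
7. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small," JACM, 1995.
8. Diakonikolas, Kane, Stewart, "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures," FOCS 2017.
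9. Duong, Wang, Zhang, "Beyond Task Diversity: Provable Representation Transfer for Sequential Multi-Task Linear Bandits," NeurIPS 2024.
10. Khodak et al., "Meta-Learning Adversarial Bandit Algorithms," NeurIPS 2023.
11. Lepski, Nemirovski, Spokoiny, "On Estimation of the $L_r$ Norm of a Regression Function," PTRF, 1999.
12. Tropp, "User-Friendly Tail Bounds for Sums of Random Matrices," FoCM, 2012.
13. Yue, Broder, Kleinberg, Joachims, "The K-armed Dueling Bandits Problem," JCSS, 2012.
14. Zhang, "Toward Optimal Switching Regret for Multi-Armed Bandits with Oblivious Adversary," arXiv:2609.13547.
15. Zheng, Luo, Diakonikolas, Wang, "Equipping Experts/Bandits with Long-term Memory," NeurIPS 2019.

## BACKGROUND

A recommendation system chooses among many items for users whose preferences occasionally shift. Cao, Wen and Kveton [1] monitor the rewards and reset the statistical model whenever a shift is found. Under separation assumptions, their M-UCB algorithm has regret $\tilde O(\sqrt{MKT})$. This rate is now attainable without those assumptions or knowledge of $M$ [2], even against an oblivious adversary [14].

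The same document suggests two ways to pay less than $\sqrt K$ for each change. First, its model may be fitted by linear regression. With $d$ features, standard methods give regret $\tilde O(\sqrt{dMT})$. Second, its simulations flip between two reward vectors, so that only two arms are ever optimal. A policy told which two would pay $\tilde O(\sqrt{MT})$. A reset discards the information from which they could be learned.

Under full information, such a small pool can be learned cheaply [5]. For bandits without features, Zheng et al. [15] obtain savings when losses are sparse. Azizi et al. [3] prove the bound $\tilde O(n^{3/2}\sqrt{MT}+(n^4K/M)^{1/3}T)$, whose first term does not grow polynomially with $K$. For linear bandits, transfer between tasks has been obtained when the optima are close together [10] or the parameters share a subspace [9].

One would expect features to speed up the learning of the pool, so that after $\mathrm{poly}(d,\log K)$ changes each further change has a dimension-free cost. To our knowledge, for $n=2$ and large $K$ the known bounds leave open the whole range from $\sqrt{(M+d)T}$ to $\sqrt{dMT}$.

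## SUMMARY

That expectation is false. Theorem 1 shows that for every nearly orthogonal feature set, two optimal arms are almost as hard to follow as arbitrarily many, provided the catalog is large. This holds even when the change points are announced. A polynomial dependence on $d$ persists for superpolynomially many changes.

Theorem 2 gives upper bounds that match Theorem 1 for generic features, up to a subpolynomial factor. Theorem 3 shows that this factor belongs to the problem. An algorithm that accumulates high moments of noisy reward estimates beats $\sqrt{dMT}$ by $\exp(c\sqrt{\log M})$, and no algorithm beats it by more than $\exp(C\sqrt{\log M\log\log M})$.

## DETAILED DESCRIPTION

### Overview

In the lower bound, the parameter is redrawn in each segment. It is Gaussian except along the feature of one hidden arm. Along that feature it occasionally spikes, while its low moments remain Gaussian. In one segment a policy can examine about $d$ arms closely. Regression gives it a noisy view of all the others, but a noisy view reveals only low moments. The hidden-direction construction and its Legendre correction come from [8], and moment matching under Gaussian noise goes back to [11].

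The algorithm estimates moments of order $\sqrt{\log M}$, which a frequently optimal arm cannot hide, and uses them to shortlist arms. Shortlisted arms challenge an incumbent in windowed comparisons, and past winners challenge more often. The windowed test follows [1], randomized tests at many scales follow [2], and the incumbent scheme resembles [13]. Reinforcing winners is in the spirit of [5, 7].

### Terms

Put $L=3+\log(KT)$. The letters $c,C$ denote positive constants, and $A\lesssim A'$ means $A\le L^CA'$.

"With high probability" (w.h.p.) means with conditional probability at least $1-e^{-10L}$. We use $\lesssim KT$ such events, and regret is at most $2T$. Their failures therefore contribute $\lesssim1$ to the regret and are ignored.

### Piecewise-Stationary Linear Bandit

Arm $k\in\{1,\dots,K\}$ has a known unit feature vector $x_k\in\mathbb R^d$. Rewards $X_{k,t}\in[-1,1]$ are independent, with means $\mu_{k,t}=\langle x_k,\theta_t\rangle$. The unknown sequence $\theta_1,\dots,\theta_T$ is fixed in advance and has at most $M\le T$ constant segments. An unknown set $U$ of at most $n$ arms contains an optimal arm at every step.

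At step $t$ the policy plays $A_t$ and sees $X_{A_t,t}$. Its regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\max_k\mu_{k,t}-\mu_{A_t,t}\big).$$
For the given features, let $\mathcal R^*(M,n,T)$ be the minimax regret of policies that know $M$, $n$ and $T$. The *coherence* of the features is $\rho=\max_{k\ne l}|\langle x_k,x_l\rangle|$.

**Assumption 1** (used only for Theorem 3). The features are independent and uniform on the sphere. For a fixed $a\in(0,1/3]$,
$$d,M\ge T^a,\qquad dM\le T^{1-a},\qquad dM\le K\le T^{1/a},\qquad 2\le n\le e^{\sqrt{\log M}}.$$

We will use the bound of [6], applied to sequences of arms.

**Lemma 1.** For any set $\mathcal S$ of arm sequences, some policy has expected regret at most $2\sqrt{3dT\log|\mathcal S|}$ against each member of $\mathcal S$.

*Proof.* Work in the span of the features, and write $\Sigma(P)=\sum_kP(k)x_kx_k^\top$. The Kiefer–Wolfowitz theorem gives a design $\pi$ with $x_k^\top\Sigma(\pi)^{-1}x_k\le d$ for all $k$. Run exponential weights on $\mathcal S$ at rate $\lambda$, and let $P_t$ mix the resulting arm distribution with $\pi$, giving $\pi$ weight $\lambda d$. The estimates $\hat\mu_k=x_k^\top\Sigma(P_t)^{-1}x_{A_t}X_{A_t,t}$ are unbiased, with $|\lambda\hat\mu_k|\le1$ and $\mathbb E\sum_kP_t(k)\hat\mu_k^2\le d$. The regret is thus at most $\lambda^{-1}\log|\mathcal S|+3\lambda dT$. Optimize $\lambda$; if this makes $\lambda d>1$, the claim is trivial. ∎

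### Sequential Comparison of Two Arms

The algorithms round each reward randomly to $\pm1$, preserving its mean. They keep an *incumbent* arm and run $O(L)$ *lanes* in parallel. Time is divided into *cycles*, in which each lane has a control step, a trial step and an extra step. Every step plays the incumbent unless stated otherwise.

A procedure with *stop-loss* $h$ is abandoned once its control rewards exceed its trial rewards by more than $h$ in total. For $j\ge0$ and a large constant $C_0$, set
$$\Delta_j=2^{1-j},\qquad w_j=\lceil C_0L/\Delta_j^2\rceil .$$

**Algorithm 1 (duel at scale $j$).** For $w_j$ cycles, play a challenger in the trial step, with stop-loss $w_j\Delta_j/4$. The challenger *wins* if the duel is completed and its rewards exceed the control rewards by at least $w_j\Delta_j/2$.

Call a time interval *clean* if it lies within one segment. In a clean duel, Hoeffding's maximal inequality keeps the running difference within $w_j\Delta_j/4$ of its mean w.h.p. This gives (D1) and (D2) below, and a coupling gives (D3).

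- **(D1)** W.h.p., a challenger that is better by at least $3\Delta_j/4$ wins.
- **(D2)** W.h.p., a challenger wins only if it is better by at least $\Delta_j/4$.
- **(D3)** The winning probability is nondecreasing in the challenger's mean.

### Ticket Algorithms

**Algorithm 2 (tickets).** The input is $\gamma\in(0,1]$. Each arm starts with one ticket, and the first incumbent is arbitrary.

1. There is a *ticket lane* for each $j$ with $\Delta_j\ge\gamma$. It is divided into windows of $w_j$ cycles.
2. Each window that fits in the horizon is *active* with probability $\gamma/\Delta_j$. An active window draws a challenger in proportion to tickets and runs a duel at scale $j$.
3. After each cycle, the uncancelled windows that have just ended are *judged* in a fixed order. A winner becomes the incumbent and gains a ticket. This is an *update*.
4. An update cancels every other window that has begun and has not been judged.

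The next algorithm operates under Assumption 1, with
$$\eta=\frac{a^2}{100},\quad F=e^{(\eta/60)\sqrt{\log M}},\quad \beta=e^{-10\sqrt{\log M}},\quad \gamma=\frac1F\sqrt{\frac{dM}T},\quad \Gamma=F^2\gamma .$$
For large $T$, the factor $F$ exceeds every fixed power of $L$ and is below every fixed positive power of $T$. Let $m$ be the least even integer that is at least $\sqrt{\log M}/\eta$. Put
$$r=\lceil L^2\rceil,\qquad z=\sqrt{2\log(K/d)},\qquad \Sigma=\frac1K\sum_kx_kx_k^\top,\qquad N=C_1ML^3,$$
where $C_1$ is a large constant. Arm $0$ is a virtual arm that plays a uniformly random arm.

**Algorithm 3 (tickets with audits).** Run Algorithm 2 with a single initial ticket, held by arm $0$. Add a *search lane* for each $j$ with $\Delta_j\ge\Gamma$, and call the last one the *slow lane*. Its windows, like those of every search lane $j$, have $3dw_j$ cycles and are active with probability $\gamma/\Delta_j$. An active window has three stages, each allotted $dw_j$ cycles.

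1. *Audit.* Draw $s$ uniformly from the powers of $1+\eta$ in $[\Delta_j/F^2,1]$. For $\ell=\lceil d/(F^4s^2)\rceil\le dw_j$ cycles, play arm $0$ in the trial step, with stop-loss $3s\ell$. Draw uniform arms $k_1,\dots,k_r$, and give each extra step an independent uniform label in $\{1,\dots,r+m\}$.
   - A step with label $i\le r$ plays $k_i$. Let $\hat\sigma$ be the median absolute value of these $r$ empirical means, divided by the median of $|\mathcal N(0,1)|$.
   - A step with label $r+g$ plays a fresh uniform arm. Let $\hat f_{k,g}$ be the average of $x_k^\top\Sigma^{-1}x_{A_t}X_{A_t,t}$ over these steps.

   The audit is *accepted* if it is completed, every label occurs, and $z\hat\sigma\le(1+3\eta)s$. Arm $k$ then receives the score
   $$Y_k=\prod_{g=1}^m\frac{\operatorname{clip}(\hat f_{k,g}/s)}{1-3\eta},$$
   where clip truncates to $[-F^5,F^5]$. Otherwise all scores are zero.
2. *Search.* In the trial steps, run the policy of Lemma 1 for the $K$ constant sequences, with stop-loss $dw_j\Delta_j$.
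3. *Duel.* If the search was completed, a uniformly random one of its plays is the challenger in a duel at scale $j$.

When an active search window is judged, its audit is *recorded* if the challenger won or the lane is the slow lane. Recording also counts as an update. An arm without tickets receives one when its total recorded score exceeds $4\beta N$.

### Regret Bounds

**Theorem 1.** Let $\Lambda=L^C\exp(C\sqrt{\log M\log L})$ for a suitable absolute constant $C$. For every feature set with $\rho\le1/16$ and every $2\le n\le\min\{M,K\}$,
$$\mathcal R^*(M,n,T)\ \ge\ \Lambda^{-1}\min\{T,\ \sqrt{MT}/\rho,\ \sqrt{n(M+K)T}\}.$$
This holds even if the change points are announced in advance.

**Theorem 2.** For every feature set,
$$\mathcal R^*(M,n,T)\lesssim\min\{T,\ \sqrt{dMT},\ \sqrt{n(M+K)T}\}.$$

The second term in Theorem 2 is attained by a policy that ignores recurrence, and the third by a policy that ignores features. Uniform random features have $\rho^2\le6\log K/d$ with probability at least $1-1/K$, by the bound $\mathbb P(|\langle x_k,x_l\rangle|>y)\le2e^{-dy^2/2}$. Hence the better of these two policies is nearly optimal.

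**Corollary 1.** Let the features be independent and uniform on the sphere, with $d\ge1536\log K$, and let $2\le n\le\min\{M,K\}$. With probability at least $1-1/K$, Theorem 2 is tight up to a factor $L^C\Lambda=(KT)^{o(1)}$.

**Theorem 3.** Under Assumption 1, with probability tending to one over the features as $T\to\infty$,
$$\exp\!\big(-C_a\sqrt{\log M\log\log M}\big)\ \le\ \frac{\mathcal R^*(M,n,T)}{\sqrt{dMT}}\ \le\ \exp\!\big(-c_a\sqrt{\log M}\big).$$
The constants depend only on $a$. Algorithm 3 attains the upper bound without knowing the change points, and with no condition on segment lengths or change sizes.

**Remark 1.** Take random features, $n=2$, $K=dM$ and $T=K^2$, and fix $\epsilon>0$. For large $d$, Theorem 1 gives regret at least $d^{1/2-\epsilon}\sqrt{MT}$ for all $2\le M\le d^{\,c_\epsilon\log d/\log\log d}$. The hard instances have i.i.d. segment parameters, so this is also a lower bound for meta-learning.

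### Proof of Theorem 1

**Lemma 2.** Let $B\ge1$, let $m\ge1$ be an integer, and put $p=(8B)^{-m}$ and $\nu_0=\mathcal N(0,1)$. There is a law $\nu_1$ with the following properties.

1. It has an atom of mass $p$ at $B$ and agrees with $\nu_0$ outside $[-B,B]$.
2. Suppose an experiment observes finitely many values $y_t=a_tZ+\xi_t$, where the $\xi_t$ are independent standard normals and $a_t$ is chosen from the past. If $\sum_ta_t^2\le\kappa\le1/(4B^2)$ surely, then its transcripts under $Z\sim\nu_0$ and $Z\sim\nu_1$ differ in total variation by at most $2(B\sqrt\kappa)^m$.

*Proof.* Let $P_i$ be the Legendre polynomials, and put $q=\sum_{i<m}(i+\frac12)P_i(B)P_i$. Then $\int_{-1}^1qh=h(B)$ for every polynomial $h$ of degree below $m$. We have $|P_i|\le1$ on $[-1,1]$ and $|P_i(B)|\le(2B)^i$. Hence, on $[-1,1]$,
$$p|q|\le pm^2(2B)^{m-1}/2\le1/16,$$
which is below the normal density there. So
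$$\nu_1=\nu_0+p\,\delta_B-p\,q(y)\mathbf 1_{[-1,1]}(y)\,dy$$
is a probability law. The signed measure $\omega=\nu_1-\nu_0$ is supported on $[-B,B]$, has variation norm at most $2$, and annihilates polynomials of degree below $m$.

Append one observation so that $\sum a_t^2=\kappa$ exactly. This cannot decrease the distance. Put $G=\kappa^{-1/2}\sum a_ty_t$. The likelihood ratio of $Z=y$ against $Z=0$ is $\exp(y\sqrt\kappa G-y^2\kappa/2)$. It has mean one for every $y$, so $G$ is standard normal under $Z=0$. Expanding in Hermite polynomials, the distance equals
$$\frac12\,\mathbb E\Big|\sum_{i\ge m}\frac{\mathrm{He}_i(G)\,\kappa^{i/2}}{i!}\int y^i\,\omega(dy)\Big|\le\sum_{i\ge m}\frac{(B\sqrt\kappa)^i}{\sqrt{i!}}\le2(B\sqrt\kappa)^m .\qquad∎$$

**Step 1: the standard bound.** We first show that
$$\mathcal R^*(M,n,T)\ge c\sqrt{T\min\{nM,\ M/\rho^2,\ T\}}.\tag{1}$$
Let $\tau=\lfloor T/M\rfloor$ and $\epsilon=\frac18\sqrt{\min\{n,\rho^{-2},\tau\}/\tau}$. In each segment of length $\tau$, draw a fresh uniform $v\in\{1,\dots,n\}$ and use $\theta=\epsilon x_v$ with $\pm1$ rewards.

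Averaged over $v$, the relative entropy of the segment under $\theta=0$ with respect to $\theta=\epsilon x_v$ is at most $\epsilon^2\tau(1/n+\rho^2)\le1/32$. By Pinsker's inequality, $v$ is played at most $5\tau/8$ times on average. Every other play costs at least $(1-\rho)\epsilon$, which proves (1).

**Step 2: the instance for $n=2$.** In this proof $m\ge1$ is an integer chosen at the end. Put
$$b=4\sqrt L,\quad B=8b,\quad p=(8B)^{-m},\quad \sqrt\kappa=\frac1B\Big(\frac p{16M}\Big)^{1/m},\quad Q=\min\Big\{\frac M{\rho^2},\frac{pK}{16},T\Big\}.$$
We claim that
$$\mathcal R^*(M,2,T)\ge c\,p\sqrt{\kappa QT}.\tag{2}$$
If $Q<2$, this follows from (1). Otherwise set
$$M'=\min\{M,\lfloor Q/2\rfloor\},\quad D=Q/M',\quad \tau=\lfloor T/M'\rfloor,\quad \sigma=\frac1{2b}\sqrt{\frac{\kappa D}{2\tau}} .$$
Then $2\le D\le\min\{\rho^{-2},2\tau\}$. Use $M'$ segments of length $\tau$. Leftover steps extend the last segment and are ignored. Independently in each segment, let
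$$\theta=\sigma(4b\,x_1+g).$$
For now, let the reward noise be $\xi_t/(2b)$ with $\xi_t$ standard normal, and extend the policy arbitrarily to unbounded rewards.

Under $\mathbb P_0$, take $g\sim\mathcal N(0,I)$. Under $\mathbb P_v$, for $v\ne1$, take $g=Zx_v+g^\perp$, where $Z\sim\nu_1$ and $g^\perp\sim\mathcal N(0,I-x_vx_v^\top)$ are independent. For every $v$, the law $\mathbb P_0$ has the same description with $Z\sim\nu_0$.

Under $\mathbb P_v$, call a segment *regular* if $|Z|\le B$ and $|\langle x_k,g^\perp\rangle|\le b$ for all $k$. Since $\rho\le1/16$, the means in a regular segment, in units of $\sigma b$, are as follows.

- Arm $1$ lies in $[2.5,5.5]$.
- Arm $v$ lies within $1/4$ of $Z/b$.
- Every other arm lies in $[-1.75,1.75]$.

So only arms $1$ and $v$ can be optimal. When $Z=B$, arm $v$ leads by at least $2\sigma b$. All means are at most $9\sigma b\le1/2$ in absolute value.

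To obtain a legal instance, set $\theta=0$ in irregular segments and clip $\xi_t$ to $[-b,b]$. Since $pK\ge32$, the probability that this alters anything is at most $6KTe^{-b^2/2}\le1/K\le p/8$.

**Step 3: the hidden arm is not found.** Call an arm *examined* in a segment if it is played more than $\tau/D$ times there. Fewer than $D$ arms are examined in each segment. So for some $v\neq1$, the $\mathbb P_0$-probability that $v$ is ever examined is at most $M'D/(K-1)\le p/8$.

Fix this $v$, and stop the run just before the play that would make it examined. Condition on the earlier segments and on $g^\perp$. After subtracting known terms and rescaling, the observations in the current segment are $a_tZ+\xi_t$, where $a_t=2b\sigma\langle x_{A_t},x_v\rangle$. Up to the stopping time,
$$\sum_ta_t^2\le4b^2\sigma^2(\rho^2\tau+\tau/D)\le\kappa .$$
By Lemma 2, each segment adds at most $p/(8M)$ to the distance between the stopped runs under $\mathbb P_0$ and $\mathbb P_v$. Hence $v$ is ever examined with $\mathbb P_v$-probability at most $p/4$.

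Let $E_i$ be the event that, through segment $i$, arm $v$ is not examined and nothing is altered. Then $\mathbb P_v(E_{M'})\ge1-3p/8$. The variable $Z_i$ of segment $i$ is independent of $E_{i-1}$, so
$$\sum_i\mathbb P_v(Z_i=B,\,E_i)\ge\sum_i\big[p\,\mathbb P_v(E_{i-1})-\mathbb P_v(E_{i-1}\setminus E_i)\big]\ge\frac{5pM'}8-\frac{3p}8\ge\frac{pM'}4 .$$
Each segment counted on the left has at least $\tau/2$ plays with gap at least $2\sigma b$. The regret on the random legal instance is therefore at least $\sigma b\tau pM'/4\ge p\sqrt{\kappa QT}/16$. Some fixed instance does at least as badly, which proves (2).

Now take $m=1+\lfloor\sqrt{\log M/\log L}\rfloor$. Since $p^{3/2}\sqrt\kappa\ge L^{-Cm}M^{-1/m}$, inequality (2) gives
$$\mathcal R^*(M,2,T)\ge\Lambda^{-1}\sqrt{T\min\{M/\rho^2,\ K,\ T\}}.$$

**Step 4: general $n$.** Use $h=\lfloor n/2\rfloor$ phases, each with $\lfloor M/h\rfloor$ segments and $\lfloor T/h\rfloor$ steps. Choose a hard instance for each phase in turn, treating the earlier phases as internal randomness of the policy. At most $n$ arms are needed in $U$, and the regret is at least $c\Lambda^{-1}\sqrt{T\min\{M/\rho^2,nK,T\}}$. Together with (1), this proves the theorem. ∎

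### Proof of Theorem 2

The bound $\sqrt{dMT}$ is Lemma 1 for the at most $(KT)^M$ sequences with $M$ pieces. The rest of this section applies to both Algorithm 2 and Algorithm 3.

Give each window its own randomness, including the variables that generate its rewards. This randomness affects no other window before it is judged. Whether the window is cancelled depends only on earlier judgments. If it is judged, then the incumbent, tickets and scores have not changed since it began. We may therefore reveal each window's randomness at its judgment, and we condition in this order below.

**Cost of testing.** In a stage with stop-loss $h$, the control rewards exceed the trial rewards by at most $h+2$. By optional stopping, the same bound holds for the expected sum of the differences of their means. An audit's extra step plays a uniform arm that is independent of the audit's duration. In a clean cycle it therefore has the same expected cost as the trial step.

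Thus an active window of $w$ cycles at scale $j$ costs $O(w\Delta_j)$ more than playing the incumbent, and each lane costs $O(\gamma T)$. Fewer than $M$ cycles are not clean. Writing $\Delta(i)$ for the incumbent's gap in cycle $i$, we get
$$\mathcal R(T)\lesssim\gamma T+M+\mathbb E\sum_{i\text{ clean}}\Delta(i).\tag{3}$$

**Success of a search.** In a clean active search window, the unstopped search has expected total gap at most $dw_j\Delta_j/16$, by Lemma 1 and the choice of $C_0$. With probability at least $1/2$, its total gap is at most $dw_j\Delta_j/8$. In that case the search is completed unless a Hoeffding bound fails, and the challenger has gap at most $\Delta_j/4$ with probability at least $1/2$. With (D1), this gives:

- **(S)** If the incumbent's gap is at least $\Delta_j$, then with probability at least $1/6$, independently of the audit, the window produces a winner with gap at most $\Delta_j/4$.

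**Lemma 3.** W.h.p. there are at most $N=C_1ML^3$ updates.

*Proof.* After the first update in a segment, every window judged in that segment is clean. By (D2), the incumbent then only improves.

Consider search lane $j$ during this period. By (S), w.h.p. only $O(L)$ of its active windows are judged while the gap is at least $\Delta_j$. Afterwards, (D2) allows at most four more winners. The expected number of active slow-lane windows over the whole horizon is $O(T\gamma\Gamma/d)=O(M)$. So the search lanes cause $O(ML^2)$ updates w.h.p.

Now consider a run of consecutive ticket-lane updates from clean windows in one segment. Let $\Phi$ count the tickets held by arms strictly better than the incumbent. If the next incumbent were drawn from those arms in proportion to tickets, the next value of $\Phi$ would have mean at most $\Phi/2$. The winner's new ticket does not count toward that value. By (D3), conditioning on a win tilts the draw toward better arms, which can only lower the mean.

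Hence $2^i\Phi$, where $i$ counts the promotions in the run, is a supermartingale. Initially $\Phi\le K+1+T$, and a further promotion requires $\Phi\ge1$. So w.h.p. the run has length $O(L)$. There are $O(ML^2)$ runs. ∎

Call a maximal run of clean cycles within one segment, with no update between them, a *stretch*. There are $\lesssim M$ stretches. In any lane, the judged windows inside a stretch cover all of it except at most two window lengths.

**Lemma 4.** Suppose that w.h.p. the number of tickets never exceeds $W\ge N$. For a fixed nonempty set $V$ of arms, let $\Delta^V(i)\ge0$ be the amount by which the best ticket holder in $V$ beats the incumbent, taken to be zero if none does. Then
$$\mathbb E\sum_{i\text{ clean}}\Delta^V(i)\lesssim\gamma T+|V|W/\gamma .$$

*Proof.* Stretches with $\Delta^V<2\gamma$ contribute at most $2\gamma T$. In any other stretch, let $u\in V$ attain $\Delta^V$, and take the ticket lane with $\Delta_j\le\Delta^V<2\Delta_j$. One window length contributes $\lesssim1/\Delta_j\le1/\gamma$. So the uncovered parts contribute $\lesssim M/\gamma$ in total.

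Let $W_v$ be the number of tickets of arm $v$, and put $\Psi=\sum_{v\in V}\log(1+W_v)$. By (D1), judging one of the covering windows raises $\Psi$ in conditional expectation by at least
$$\frac\gamma{\Delta_j}\cdot\frac{W_u}W\cdot\frac12\cdot\log\frac{2+W_u}{1+W_u}\ \ge\ \frac\gamma{6W\Delta_j}.$$
Since $\Psi$ is nondecreasing and at most $|V|L$, the expected sum of $1/\Delta_j$ over these windows is $\lesssim|V|W/\gamma$. ∎

For Algorithm 2, take $V=U$, $W=K+N$ and $\gamma=\min\{1,\sqrt{n(M+K)/T}\}$. Then $\Delta^V=\Delta$, and (3) completes the proof of Theorem 2. ∎

### Proof of Theorem 3

The lower bound follows from Theorem 1, because $K\ge dM$, $\rho^2\le6\log K/d$ and $L=O_a(\log M)$. For the upper bound, assume that $T$ is large in terms of $a$.

**Lemma 5.** With probability $1-o(1)$, the following hold simultaneously for all $\theta\ne0$, where $\sigma=\|\theta\|/\sqrt d$.

- **(F1)** $\max_k\langle x_k,\theta\rangle\ge(1-\eta)z\sigma$.
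- **(F2)** At most $d\sqrt M$ arms have $|\langle x_k,\theta\rangle|>(1-20\eta)z\sigma$.
- **(F3)** The empirical distribution function of $\langle x_k,\theta\rangle/\sigma$ is uniformly within $o(1)$ of the standard normal one.
- **(F4)** The eigenvalues of $\Sigma$ lie in $[1/(2d),2/d]$.

*Proof.* Put $\epsilon=d\log K/K$. We use the relative Vapnik–Chervonenkis inequality [4]: with probability $1-o(1)$, every half-space of probability $\pi$ has empirical frequency within $C(\sqrt{\pi\epsilon}+\epsilon)$ of $\pi$. This gives (F3), since the marginals of the sphere are asymptotically normal.

For fixed $y>0$, a uniform unit vector $x$ satisfies
$$\mathbb P(\langle x,\theta\rangle>yz\sigma)=(K/d)^{-y^2+o(1)}.$$
At $y=1-\eta$ this is much larger than $\epsilon$, which gives (F1). At $y=1-20\eta$ it bounds the count in (F2) by $d(K/d)^{41\eta}\le d\sqrt M$. Finally, by the matrix Chernoff bound [12], (F4) fails with probability at most $2de^{-cK/d}$. ∎

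Fix such features. Write $\mu^*$ for the current optimal mean and $\mu_0$ for the mean of arm $0$. By (F4) and (F1),
$$|\mu_0|\le\sqrt2\,\sigma\le\mu^*.\tag{4}$$

Call an audit *good* if its window is clean and $\mu^*\le s\le(1+\eta)\mu^*$. At a judgment, reveal the arms and rewards of the steps with labels above $r$ last. These affect neither acceptance nor recording. Let $\bar Y_k$ be the conditional mean of $Y_k$ just before they are revealed.

**Lemma 6.** Always $|Y_k|\le M^{1/10}$. W.h.p., whether or not the window is clean:

- **(a)** $\bar Y_k\ge-\beta$ for all arms.
- **(b)** $\bar Y_k\le\beta$ for all but $d\sqrt M$ arms.
- **(c)** If the audit is good, then $\bar Y_u\ge1$ for every optimal arm $u$.

*Proof.* We have $|Y_k|\le(2F^5)^m=M^{1/12+o(1)}$.

Let $\bar\theta$ be the average parameter over the $\ell$ scheduled extra steps. Put $f_k=\langle x_k,\bar\theta\rangle$ and $\sigma=\|\bar\theta\|/\sqrt d$. Note that $s^2\ell\ge d/F^4\ge T^{a/2}$. By Hoeffding's inequality, the following hold w.h.p.

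- Each label occurs at least $\ell/(2(r+m))$ times.
- The average mean of any arm $k$ over the steps of any label is within $s/L$ of $f_k$.
- The empirical mean of each $k_i$ is within $2s/L$ of $f_{k_i}$.

By (F3) and Hoeffding's inequality for the $r$ sampled arms, w.h.p. $|\hat\sigma-\sigma|\le\eta\sigma/2+3s/L$. Since $z\le\sqrt{2L}$,
$$|z\hat\sigma-z\sigma|\le\tfrac\eta2(z\sigma+s).\tag{5}$$

In a good audit, (4) bounds the mean difference between control and trial by $2s$, so w.h.p. the audit is completed. Also $z\sigma\le s/(1-\eta)$ by (F1). By (5), a good audit is therefore accepted.

Rejected audits satisfy (a) and (b) trivially. In an accepted audit, (5) gives $z\sigma\le(1+5\eta)s$. By (F2),
$$|f_k|\le(1-15\eta)s\quad\text{for all but }d\sqrt M\text{ arms}.\tag{6}$$

Given the labels, the $m$ estimates $\hat f_{k,g}$ of arm $k$ are independent. Write $\hat f_{k,g}/s=y_g+\zeta_g$, where $\zeta_g$ is centered and $|y_g-f_k/s|\le\eta$. Each summand of $\hat f_{k,g}$ has second moment at most $x_k^\top\Sigma^{-1}x_k\le2d$, so $\mathbb E\zeta_g^2\le4(r+m)F^4$.

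The function $y\mapsto\mathbb E\operatorname{clip}(y+\zeta_g)$ is nondecreasing. On $[-2,2]$ it differs from $y$ by at most $\mathbb E\zeta_g^2/(F^5-2)\le\eta$. So if $|f_k|\le s$, each clipped estimate has mean within $2\eta$ of $f_k/s$. If $|f_k|>2\eta s$, each of these means has the sign of $f_k$.

Since $m$ is even, $\bar Y_k$ can be negative only if all $m$ means are at most $4\eta$ in absolute value. For the arms in (6), they are at most $1-13\eta$ in absolute value. In both cases,
$$|\bar Y_k|\le\Big(\frac{1-13\eta}{1-3\eta}\Big)^m\le e^{-10\eta m}\le\beta,$$
which proves (a) and (b). In a good audit, an optimal arm has $1-\eta\le f_u/s\le1$. Each of its $m$ means is then at least $1-3\eta$, which proves (c). ∎

**Lemma 7.** W.h.p., at most $dM^{3/4}$ arms receive a ticket through their scores. Moreover, any arm that has been optimal in more than $6\beta N$ good recorded audits holds a ticket.

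*Proof.* At most $N$ audits are recorded. By the maximal Azuma inequality, every arm's total score stays within $CM^{1/10}\sqrt{NL}\le\beta N$ of the sum of its $\bar Y_k$.

An arm whose score exceeds $4\beta N$ thus has $\sum\bar Y_k\ge3\beta N$. It must have been an exception to (b) at least $2\beta N/M^{1/10}$ times. There are at most $Nd\sqrt M$ exceptions in all, so there are at most $dM^{3/5}/(2\beta)\le dM^{3/4}$ such arms.

By (a) and (c), an arm that is optimal in more than $6\beta N$ good recorded audits has score above $6\beta N-\beta N-\beta N=4\beta N$. ∎

It remains to bound the sum in (3). In each stretch, let $u\in U$ be optimal and let $\Delta$ be the incumbent's gap. There are three cases.

*Case 1: $\Delta<8\gamma$.* These stretches contribute at most $8\gamma T$.

*Case 2: $u$ holds a ticket, or $\Delta>4\mu^*$.* In the second situation, (4) shows that arm $0$ beats the incumbent by at least $\Delta/2$. So in both situations $\Delta\le2\Delta^V$ for $V=U\cup\{0\}$. By Lemmas 4 and 7, these stretches contribute
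$$\lesssim\gamma T+n(dM^{3/4}+M)/\gamma .$$

*Case 3: all other stretches.* Take the search lane with $\Delta_j\le\Delta<2\Delta_j$, or the slow lane if there is none. One window length contributes $\lesssim d/\Delta_j\le d/\Gamma$. So the uncovered parts contribute $\lesssim Md/\Gamma$.

Here $\mu^*\ge\Delta/4\ge\Delta_j/F^2$. For the slow lane, this uses $\Delta\ge8\gamma$ and $\Delta_j<2\Gamma$. So one of the $O_a(L)$ possible values of $s$ makes the audit good. By (S), or by the recording rule of the slow lane, each covering window yields a good recorded audit with conditional probability at least $c_a\gamma/(L\Delta_j)$.

In such an audit, a member of $U$ without a ticket is optimal. By Lemma 7, this happens at most $7n\beta N$ times. Hence the expected sum of $1/\Delta_j$ over the covering windows is $\lesssim n\beta M/\gamma$, and they contribute $\lesssim n\beta Md/\gamma$.

Substituting the three cases into (3),
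$$\mathcal R(T)\lesssim\sqrt{dMT}\,\Big[\frac1F+nF\big(M^{-1/4}+d^{-1}+\beta\big)\Big]\lesssim\frac{\sqrt{dMT}}F .$$
For large $T$, the hidden power of $L$ is at most $\sqrt F$. This proves the upper bound with $c_a=\eta/120$. ∎

## CONCLUSION

Without any promise about the optimal arms, (1) and Lemma 1 put the minimax regret for generic features at $\sqrt{dMT}$ up to logarithms, when $dM\le\min\{K,T\}$. Under Assumption 1, the promise that only two arms are ever optimal improves this by the factor $\exp((\log M)^{1/2+o(1)})$. The gain exceeds every power of a logarithm and falls short of every power of $M$. For a large catalog with generic features, resetting the model at each change therefore loses nothing in the polynomial order of the regret.

Theorem 3 is asymptotic, and a factor $\sqrt{\log\log M}$ separates its two exponents. Our algorithms take $M$ and $n$ as known. We have not determined whether every feature set admits a gain like that of Theorem 3.
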